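# Near-optimal sparse regression under arbitrary collinearity using standardized Lasso-type penalties: a smoothed analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Lasso-type selection in which the penalty on each variable is divided by its standard error in a working model. The loss is quadratic, the errors are sub-Gaussian with a known scale bound $\sigma$, and the $n\times p$ design is arbitrary. There are $k$ nonzero coefficients in arbitrary positions, with signal-to-noise ratios below a known bound $H$. The risk is averaged over independent uniform perturbations of these coefficients, of relative size $\rho$. We give a polynomial-time procedure with expected model size at most $(k/\rho)(pH)^{o(1)}$ and total squared prediction risk at most $\sigma^2(k/\rho)(pH)^{o(1)}$. For fixed $\rho$, and $p$ and $H$ polynomial in $n$, this is the rate of best subset selection up to a factor $n^{o(1)}$. No restricted eigenvalue or incoherence condition is needed. In an example satisfying the same assumptions, the mean prediction error of the Lasso, and of the unstandardized adaptive Lasso started from it, is at least of order $n^{-1/2}$. We also obtain the oracle property under a minimum signal condition, and an out-of-sample bound for Gaussian covariates with arbitrary unknown covariance.

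**Keywords** Variable selection · Adaptive Lasso · Collinearity · Standard error · Perturbation · Smoothed analysis

## 1 Introduction

Consider the linear model
$$Y=X\beta+e,\tag{1}$$
where $X$ is an $n\times p$ matrix with columns $X_1,\dots,X_p$, the vector $\beta$ has $k$ nonzero components, and the errors have scale $\sigma$. The Lasso (Tibshirani 1996) estimates $\beta$ and selects variables by solving one convex program. Zou (2006), for squared loss, and Xu and Ying (2010), for absolute loss, gave each coefficient its own data-driven penalty. For fixed $p$ and a nonsingular limiting design, they obtained the oracle property of Fan and Li (2001).

The two proposals differ in that Xu and Ying divide each preliminary estimate by its standard error. They recommend this for highly correlated predictors. Under their design condition, however, all standard errors have the same order, so their theory cannot show a gain. The present paper asks how much of the difficulty caused by collinearity can be removed by standardization.

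The difficulty is well documented. Take $\|X_j\|=\sqrt n$ and bounded coefficients. Best subset selection has mean prediction error $O(\sigma^2k\log p/n)$ for every design (Raskutti et al. 2011), but it searches over about $p^k$ models. The Lasso attains this rate under a restricted eigenvalue condition (Bickel et al. 2009), and the analysis of the adaptive Lasso rests on similar conditions (van de Geer et al. 2011). Without them, the Lasso can have error of order $n^{-1/2}$ for every tuning parameter (Dalalyan et al. 2017). So can local minimizers under general coordinate-separable penalties (Zhang et al. 2017). For worst-case $\beta$, there is complexity-theoretic evidence that polynomial-time methods cannot match best subset selection (Zhang et al. 2014; Buhai et al. 2024).

Positive results restrict either the design or the signal. Candès and Plan (2009) treat random supports and signs for incoherent designs. Kelner et al. (2024) rescale the Lasso penalty to handle correlations caused by a few latent variables. The closest work is that of Chandrasekaran et al. (2025). They allow essentially arbitrary designs and arbitrary coefficient values, assume a uniformly random support, and need a sample size polynomial in $k$, $\log p$ and the inverse accuracy.

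We leave both the design and the support arbitrary. Only the values of the nonzero coefficients are perturbed, in the spirit of smoothed analysis (Spielman and Teng 2004). For example, each may be multiplied by an independent factor uniform on $[1-\rho,1+\rho]$. Suppose that the errors are sub-Gaussian, that bounds on their scale and on the signal-to-noise ratio are known, and that the latter bound and $p$ are polynomial in $n$. Our main result, Theorem 2, then gives a polynomial-time estimator with
$$n^{-1}E\|X(\hat\beta-\beta)\|^2\le \frac{\sigma^2k}{\rho\,n}\,n^{o(1)}.\tag{2}$$
The exponents of $k$ and $n$ are optimal. We know of no earlier polynomial-time guarantee of this order for arbitrary designs.

The method uses squared loss and penalizes each variable by the reciprocal of its standard error in a working model. These standard errors, unlike those of the full model, remain informative when $p>n$. The key fact is that, on average over the value of a large coefficient, the variables chosen by the Lasso nearly span the corresponding column, even when they omit it. The standard error of that variable is then inflated, and its penalty is relaxed. Related weights appear in the reweighting algorithm of Wipf and Nagarajan (2010) and in the analysis of Dalalyan et al. (2017). To repeat the step, we combine the reweighting idea of Clarkson (1995) with random perturbation of the response, a device familiar from adaptive data analysis (Dwork et al. 2015; Tian and Taylor 2018).

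Section 2 gives the conditions and three propositions about a single fit. Section 3 shows that two fits already improve $n^{-1/2}$ to $n^{-2/3}$, up to logarithms. Section 4 proves (2) and derives consequences for variable selection and for Gaussian designs. Section 5 gives an example in which unstandardized reweighting of the Lasso remains at $n^{-1/2}$.

## 2 Standardized differential penalty

Throughout, $p\ge2$, the columns of $X$ are nonzero, $\|\cdot\|$ is the Euclidean norm, and $C,c$ denote positive absolute constants. The design is fixed except in Sect. 4.4. We assume the following.

**(C.1)** $E\exp(u^Te)\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in R^n$, where $\sigma>0$ is known.

**(C.2)** The vector $\beta$ is independent of $e$. Given the other coefficients, the law of $\beta_j$ restricted to $R\setminus\{0\}$ has a density bounded by an even function $h_j$ that is nonincreasing on $(0,\infty)$. This function may depend on the other coefficients. With $\kappa_j=E\int h_j$, we have $\sum_j\kappa_j\le s$ for some $s\ge1$.

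**(C.3)** $|\beta_j|\,\|X_j\|\le H\sigma$ for all $j$, where $H\ge2$ is known.

**Remark 1** The number $s$ is an effective sparsity, and it bounds the expected number of nonzero coefficients. Let $\beta^0$ be any $k$-sparse vector and let $0<\rho\le1$. If its components are multiplied by independent factors uniform on $[1-\rho,1+\rho]$, then (C.2) holds with $s=2k/\rho$. Our bounds therefore control the average frequentist risk over every such box that satisfies (C.3). For independent spike-and-slab coefficients with symmetric unimodal slabs, $\sum_j\kappa_j$ is the expected model size.

We use (C.2) through one inequality. Let $E_v$ denote expectation when $e$ and the other coefficients are held fixed and $\beta_j$ is uniform on $[-v,v]$. By (C.3), we may take $h_j$ to vanish beyond $H\sigma/\|X_j\|$. It is then a mixture of such uniform densities, with total mass $\int h_j$. Hence every nonnegative, possibly randomized, statistic $V$ satisfies
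$$E(|\beta_j|V)\le\kappa_j\sup E_v(vV),\tag{3}$$
where the supremum is over the fixed quantities and $0<v\le H\sigma/\|X_j\|$.

For $M\subset\{1,\dots,p\}$, let $P_M$ be the orthogonal projection onto the span of $\{X_i:i\in M\}$. Put
$$w_j(M)=\|(I-P_M)X_j\|,\qquad b_j(M)=\sigma/w_j(M)\in(0,\infty].$$
For uncorrelated errors of variance $\sigma^2$, $b_j(M)$ is the least squares standard error of variable $j$ when it is added to model $M$. Set
$$L=\log(4p),\qquad\lambda_0=\sqrt{2L},\qquad\lambda=4\lambda_0.$$
Given $M$, a level $\tau\ge\sigma$ and a perturbation $g\in R^n$, the *standardized fit* minimizes
$$\frac12\|Y+\tau g-X\gamma\|^2+\lambda\tau\sigma\sum_{j=1}^p\frac{|\gamma_j|}{b_j(M)}\tag{4}$$
over $\gamma\in R^p$. The variables in $M$ are unpenalized.

Let $A_M$ have columns $a_j=(I-P_M)X_j/w_j(M)$, with $a_j=0$ if $w_j(M)=0$. Profile out the unpenalized variables and put $\alpha_j=\gamma_jw_j(M)/\tau$. Then (4) is equivalent to the ordinary Lasso problem
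$$\min_\alpha\ \frac12\|z-A_M\alpha\|^2+\lambda\|\alpha\|_1\tag{5}$$
at the response
$$z=Z:=(I-P_M)Y/\tau+g.$$

By a fixed measurable rule, choose a solution $\hat\alpha$ whose active columns are linearly independent. Such a solution exists, because any dependence lets us move a solution until a coordinate vanishes, without changing the fit or increasing the penalty. Write $J(z)$ for its support, $\phi(z)=A_M\hat\alpha$ for the fit, and $\Pi(z)$ for the projection onto the span of $\{a_i:i\in J(z)\}$. Note that
$$w_j(M\cup J(z))=w_j(M)\,\|(I-\Pi(z))a_j\|.\tag{6}$$

Part (a) below is the degrees of freedom formula of Zou et al. (2007) and Tibshirani and Taylor (2012). Part (b) is what makes standardization useful.

**Proposition 1** *Fix $M$.*

*(a) If $g\sim N(0,I_n)$, then $E|J(z+g)|=E\,g^T\phi(z+g)$ for every $z$.*

*(b) For every $j$ and almost every $z$,*
$$\int_{-\infty}^{\infty}\|(I-\Pi(z+\zeta a_j))a_j\|^2\,d\zeta\le2\lambda.$$

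*Proof* The residual $z-\phi(z)$ is the projection of $z$ onto the convex set $\{r:\|A_M^Tr\|_\infty\le\lambda\}$, so $\phi$ is Lipschitz. On the set where $\hat\alpha$ has a given support and given signs, the optimality conditions show that $\phi(z)-\Pi(z)z$ is constant. There are finitely many such sets. Lipschitz functions that agree on a measurable set have the same derivative almost everywhere on it. Thus $\phi'(z)=\Pi(z)$ almost everywhere, and (a) follows by Gaussian integration by parts.

The function $\zeta\mapsto a_j^T\{z+\zeta a_j-\phi(z+\zeta a_j)\}$ is Lipschitz and takes values in $[-\lambda,\lambda]$. By Fubini's theorem, for almost every $z$ its derivative equals the integrand in (b) for almost every $\zeta$. Integration gives (b). □

To control the noise, define
$$D_M(x)=\sup_\alpha\Big\{x^TA_M\alpha-\tfrac12\|A_M\alpha\|^2-\lambda_0\|\alpha\|_1\Big\}\ge0.$$
The rounding argument in the next proof follows Barron et al. (2008).

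**Proposition 2** *Under (C.1), $E\exp D_M(e/\sigma)\le2$ for every fixed $M$. For every random $M$, however it depends on $e$,*
$$ED_M(e/\sigma)\le1+L\,E|M|,\qquad E\|P_Me\|^2\le\sigma^2(1+5L\,E|M|).\tag{7}$$

*Proof* Round the coordinates of $\alpha$ independently and without bias to adjacent multiples of $\lambda_0$, obtaining $\tilde\alpha$. Then
$$E\|\tilde\alpha\|_1=\|\alpha\|_1,\qquad E\|A_M\tilde\alpha\|^2\le\|A_M\alpha\|^2+\lambda_0\|\alpha\|_1.$$
It follows that
$$D_M(x)\le\sup_{\alpha\in\lambda_0\mathbb Z^p}\Big\{x^TA_M\alpha-\tfrac12\|A_M\alpha\|^2-\tfrac12\lambda_0\|\alpha\|_1\Big\}.$$
Exponentiate, bound the supremum by a sum, and use (C.1). This gives
$$E\exp D_M(e/\sigma)\le\sum_{\nu\in\mathbb Z^p}(4p)^{-\|\nu\|_1}=\Big(1+\frac2{4p-1}\Big)^p\le2.$$
Also, for fixed $M$ and an independent $g\sim N(0,I_n)$,
$$E\exp\frac{\|P_Me\|^2}{4\sigma^2}=E\exp\frac{g^TP_Me}{\sqrt2\,\sigma}\le E\exp\frac{\|P_Mg\|^2}4\le2^{|M|/2}.$$
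Since $\sum_M\exp(-L|M|)\le\exp(1/4)$, Jensen's inequality yields
$$E\max_M\{D_M(e/\sigma)-L|M|\}\le\log2+\tfrac14,$$
$$E\max_M\Big\{\frac{\|P_Me\|^2}{4\sigma^2}-\Big(L+\frac{\log2}2\Big)|M|\Big\}\le\frac14.$$
These imply (7), because $2\log2\le L$. □

**Proposition 3** *Assume (C.1) and (C.3), and let $M$ be random. Let $g$ be either zero, or standard normal and independent of $(M,\beta,e)$. Put $\theta_j=\beta_jw_j(M)/\tau$ and*
$$V=2+(\sigma/\tau)^2L\,E|M|+\lambda E\|\theta\|_1.$$
*Then the standardized fit satisfies $E\|A_M(\hat\alpha-\theta)\|^2\le4V$. If $g$ is standard normal, then also $E|J(Z)|\le3V$.*

*Proof* Put $d=\hat\alpha-\theta$ and $\Delta=A_Md$. We have $Z=A_M\theta+(I-P_M)e/\tau+g$ and $P_M\Delta=0$. The optimality conditions for (5) give
$$(Z-A_M\hat\alpha)^T\Delta\ge\lambda\|\hat\alpha\|_1-\lambda\|\theta\|_1\ge\lambda\|d\|_1-2\lambda\|\theta\|_1.$$
Hence
$$\|\Delta\|^2+\lambda\|d\|_1\le g^T\Delta+e^T\Delta/\tau+2\lambda\|\theta\|_1.\tag{8}$$
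Apply the definition of $D_M$ at $\alpha=d/2$ and at $\alpha=\tau d/(2\sigma)$. As $\sigma\le\tau$,
$$g^T\Delta\le2D_M(g)+\tfrac14\|\Delta\|^2+\lambda_0\|d\|_1,\tag{9}$$
$$e^T\Delta/\tau\le2(\sigma/\tau)^2D_M(e/\sigma)+\tfrac14\|\Delta\|^2+\lambda_0\|d\|_1.$$
Substituting in (8) and using $\lambda=4\lambda_0$, we obtain
$$\tfrac14\|\Delta\|^2+\lambda_0\|d\|_1\le W:=D_M(g)+(\sigma/\tau)^2D_M(e/\sigma)+\lambda\|\theta\|_1.$$
The first assertion of Proposition 2, applied to $g$ conditionally on $M$, gives $ED_M(g)\le\log2$. Together with (7), this shows $EW\le V$ and proves the first claim.

By (9), $g^T\Delta\le3W$. For normal $g$ we have $E\,g^TA_M\theta=0$, so Proposition 1(a) gives $E|J(Z)|=E\,g^T\Delta\le3V$. □

## 3 A two-stage estimator

With $M=\emptyset$, $\tau=\sigma$ and $g=0$, Proposition 3 gives the usual slow bound $C\sigma^2sL^{1/2}H$ for the Lasso. One re-standardization lowers the power of $H$.

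First compute the standardized fit with $M=\emptyset$, $\tau=\sigma H^{1/3}$ and an independent $g\sim N(0,I_n)$. Call its selected set $J$. Then let $\tilde\beta$ minimize (4) with $M=J$, $\tau=\sigma$ and $g=0$.

**Theorem 1** *Under (C.1)–(C.3), for every design,*
$$E\|X(\tilde\beta-\beta)\|^2\le C\sigma^2sL^{3/2}H^{2/3}.$$

*Proof* Write $\tau=\sigma H^{1/3}$. In the first fit $E\|\theta\|_1\le sH^{2/3}$, so Proposition 3 gives
$$E|J|\le6+3\lambda sH^{2/3}.$$

Fix $j$, and work under $E_v$ conditionally on $g$. The first response has the form $z+\zeta a_j$, where $\zeta=\beta_j\|X_j\|/\tau$ is uniform on an interval of length $2v\|X_j\|/\tau$. Since $g$ has a density, Proposition 1(b) applies almost surely. With (6), it gives
$$E_v\{v^2w_j(J)^2\}\le\lambda\tau v\|X_j\|\le\lambda\sigma^2H^{4/3}.$$
By (3) and the Cauchy–Schwarz inequality, the vector $\theta$ of the second fit satisfies $E\|\theta\|_1\le s\lambda^{1/2}H^{2/3}$.

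Finally, $X(\tilde\beta-\beta)$ is the orthogonal sum of $P_Je$ and $\sigma A_J(\hat\alpha-\theta)$. Propositions 2 and 3 bound its expected squared norm by
$$\sigma^2\big(9+9L\,E|J|+4s\lambda^{3/2}H^{2/3}\big).\qquad\square$$

For columns of norm $\sqrt n$, bounded coefficients and fixed $\sigma$, we may take $H$ of order $\sqrt n$. The mean prediction error in Theorem 1 is then $O(sL^{3/2}n^{-2/3})$.

## 4 Adaptive multi-stage procedure

The proof of Theorem 1 cannot simply be iterated. Proposition 1(b) needs a fixed working model, whereas after one stage the model depends on $\beta_j$. We handle this by tracking exactly how much information each perturbed fit reveals about $\beta_j$. The procedure also records repeated evidence in favor of each variable, so that an important variable is absorbed into the working model before too much has been revealed.

### 4.1 The procedure

Fix an integer $m\ge1$ and put
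$$T=m^2,\qquad R=p^{1/m},\qquad\ell=1+2\log H,\qquad\tau_t=\sigma(24\ell RTL)^{1/2}H^{1-t/T}.$$
Call variable $j$ *live* for the current model $M$ if $w_j(M)>\|X_j\|/H$. Start with $M=\emptyset$ and scores $q_1=\dots=q_p=1/p$. For $t=1,\dots,T$, perform three steps.

1. While some live $i$ satisfies $\sum_{j\text{ live}}q_j(a_i^Ta_j)^2\ge1$, add the first such $i$ to $M$, and recompute the columns $a_j$ and the live set. Call the resulting model $M_t$.
2. Compute the standardized fit with model $M_t$, level $\tau_t$ and a fresh $g_t\sim N(0,I_n)$. Its response is $Z_t=(I-P_{M_t})Y/\tau_t+g_t$, and its selected set is $J_t=J(Z_t)$.
3. *Flag* each variable $j$ that is live for $M_t$ and satisfies $b_j(M_t\cup J_t)\ge\sqrt2\,b_j(M_t)$. Multiply the scores of the flagged variables by $R$.

The selected model is $\hat M=M_T\cup J_T$. Its columns are linearly independent by construction. Let $\hat\beta$ be the least squares estimator from the original response $Y$ on $\hat M$, extended by zeros.

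Step 1 makes at most $\min(n,p)$ additions in all. The computation therefore consists of $m^2$ Lasso problems and polynomially many further arithmetic operations. It does not use $s$ or the law of $\beta$.

### 4.2 Prediction error and model size

We first bound the size of the working model deterministically.

**Proposition 4** *For every realization,*
$$|M_T|\le\ell\Big(1+4R\sum_{t=1}^T|J_t|\Big).$$
*Moreover, a variable that is live for $M_t$ has been flagged fewer than $m$ times before stage $t$.*

*Proof* At the end of Step 1,
$$\sum_{j\text{ live}}q_j(a_i^Ta_j)^2<1\quad\text{for every live }i.\tag{10}$$
In particular $q_i<1=R^m/p$, which proves the second claim.

Let $F$ be the set flagged at stage $t$. Using the scores before the update, put
$$Q=\sum_{j\in F}q_j,\qquad \Psi=\sum_{j\in F}q_ja_ja_j^T.$$
By (6), each $j\in F$ has $\|\Pi(Z_t)a_j\|^2\ge1/2$. The Cauchy–Schwarz inequality and (10) give
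$$\frac{Q^2}4\le[\operatorname{tr}\{\Pi(Z_t)\Psi\}]^2\le|J_t|\sum_{i,j\in F}q_iq_j(a_i^Ta_j)^2\le|J_t|\,Q.$$
Thus $Q\le4|J_t|$, and the final scores $q_j^*$ satisfy
$$\sum_jq_j^*\le1+4R\sum_t|J_t|.$$

Adding $i$ to the model multiplies $w_j^2$ by $1-(a_i^Ta_j)^2$. Consider all additions made while a given $j$ is live. Each of them, except possibly the last, leaves $w_j^2>\|X_j\|^2/H^2$. Since $x\le-\log(1-x)$, the values $(a_i^Ta_j)^2$ over these additions sum to at most $2\log H+1=\ell$.

Every addition requires $1\le\sum_{j\text{ live}}q_j^*(a_i^Ta_j)^2$. Summing over additions gives $|M_T|\le\ell\sum_jq_j^*$. □

The next proposition is the main step. Although $\tau_t$ decreases by an overall factor $H$, the standardized signal grows much more slowly.

**Proposition 5** *Under (C.2) and (C.3), the vectors $\theta_t$ with components $\theta_{tj}=\beta_jw_j(M_t)/\tau_t$ satisfy*
$$E\|\theta_t\|_1\le\Theta:=5sH^{1/m}(2+2\lambda)^T,\qquad1\le t\le T.$$

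*Proof* Fix $j$, the error vector, the other coefficients, and $0<v\le H\sigma/\|X_j\|$. Let $\tilde E$ and $\tilde P$ refer to the experiment in which $\beta_j\sim N(0,v^2)$. The procedure is well defined in this experiment. Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$, and put
$$u_t=\frac{vw_j(M_t)}{\tau_t},\qquad G_t=\Big(1+\sum_{i\le t}u_i^2\Big)^{1/2},\qquad x_t=\frac{u_t}{G_{t-1}},\qquad\Lambda=H^{1/T}.$$
The model $M_t$ is $\mathcal F_{t-1}$-measurable, and hence so are $u_t$, $G_t$ and $x_t$. We have $u_1\le\Lambda$. Since the models increase, $u_t\le\Lambda u_{t-1}$ for $t>1$. Therefore
$$x_t\le\Lambda.\tag{11}$$

Given $\beta_j$ and the past, $Z_i$ is normal with identity covariance. Its mean is affine in $\beta_j$, with slope $(I-P_{M_i})X_j/\tau_i$. Multiplying these conditional densities shows that the law of $\beta_j$ given $\mathcal F_{t-1}$ is exactly normal, with variance $v^2/G_{t-1}^2$.

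Suppose that $j$ is live for $M_t$. Given $\mathcal F_{t-1}$, we can write
$$Z_t=z+g_t+\zeta a_j,$$
where $z$ is fixed and $\zeta=\beta_jw_j(M_t)/\tau_t$. The variable $\zeta$ is independent of $g_t$ and normal with standard deviation $x_t$, so its density is at most $(\sqrt{2\pi}\,x_t)^{-1}$. If $j$ is not flagged, then $\|(I-\Pi(Z_t))a_j\|^2>1/2$. Proposition 1(b) and Markov's inequality give
$$\tilde P(j\text{ is not flagged at stage }t\mid\mathcal F_{t-1})\le\frac{4\lambda}{\sqrt{2\pi}\,x_t}\le\frac{2\lambda}{x_t}.\tag{12}$$

Let $I_t$ indicate that $j$ is live for $M_t$, and let $r_t$ count its flags in stages $1,\dots,t$. Define
$$U_0=1,\qquad U_t=I_tG_t\Lambda^{-r_t}.$$
The sequence $I_t$ is predictable and nonincreasing, and $G_t\le(1+x_t)G_{t-1}$. On $\{I_t=1\}$, (11) and (12) imply
$$\tilde E(U_t\mid\mathcal F_{t-1})\le U_{t-1}(1+x_t)\min\Big(1,\frac1\Lambda+\frac{2\lambda}{x_t}\Big)\le(2+2\lambda)U_{t-1}.$$
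On $\{I_t=0\}$ we have $U_t=0$. Hence $\tilde EU_t\le(2+2\lambda)^t$.

If $I_t=1$, Proposition 4 gives $r_t\le m$, so $u_t\le G_t\le\Lambda^mU_t$. If $I_t=0$, then $u_t\le v\|X_j\|/(H\tau_t)\le1$. As $\Lambda^m=H^{1/m}$,
$$\tilde Eu_t\le2H^{1/m}(2+2\lambda)^T.$$
The uniform density on $[-v,v]$ is at most $2.1$ times the $N(0,v^2)$ density. Consequently $E_vu_t\le5H^{1/m}(2+2\lambda)^T$. Apply (3) to the statistic $w_j(M_t)/\tau_t$ and sum over $j$. □

We can now prove the main theorem. Put
$$\Gamma_m=(pH)^{1/m}(26L)^{m^2+1}\log H.$$

**Theorem 2** *There is an absolute constant $C_0$ such that, under (C.1)–(C.3), for every design and every $m\ge1$,*
$$E|\hat M|\le C_0s\Gamma_m,\qquad E\|X(\hat\beta-\beta)\|^2\le C_0\sigma^2s\Gamma_m.$$
*If $N=\log(4pH)$ and $m=\lceil(N/\log N)^{1/3}\rceil$, then*
$$\Gamma_m\le\exp\{CN^{2/3}(\log N)^{1/3}\},\tag{13}$$
*which is $(pH)^{o(1)}$ as $pH\to\infty$.*

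*Proof* Let $\mu=E|M_T|$, which is finite, and put
$$V=2+\frac{\mu}{24\ell RT}+\lambda\Theta.$$
Since $\tau_t\ge\tau_T$ and $M_t\subset M_T$, Propositions 3 and 5 give, at every stage,
$$E|J_t|\le3V,\qquad E\|A_{M_t}(\hat\alpha_t-\theta_t)\|^2\le4V.$$
By Proposition 4,
$$\mu\le\ell+12\ell RTV=\ell+\frac\mu2+12\ell RT(2+\lambda\Theta).$$
As $\lambda\Theta\ge1$, it follows that $\mu\le74\ell RT\lambda\Theta$ and $V\le7\lambda\Theta$. Hence
$$E|\hat M|\le\mu+3V\le C\ell RT\lambda\Theta.$$

We have $X\beta=P_{M_T}X\beta+\tau_TA_{M_T}\theta_T$. The vector $P_{M_T}X\beta+\tau_TA_{M_T}\hat\alpha_T$ lies in the span of the selected columns. Thus
$$\|X(\hat\beta-\beta)\|^2=\|(I-P_{\hat M})X\beta\|^2+\|P_{\hat M}e\|^2\le\tau_T^2\|A_{M_T}(\hat\alpha_T-\theta_T)\|^2+\|P_{\hat M}e\|^2.$$
By (7), its expectation is at most
$$4\tau_T^2V+\sigma^2(1+5L\,E|\hat M|)\le C\sigma^2\ell RTL\lambda\Theta.$$

Now $2+2\lambda\le13\sqrt L$ and $T\le2^T$, so $TL\lambda(2+2\lambda)^T\le C(26L)^{T+1}$. Also $\ell\le C\log H$. These give both bounds. Finally,
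$$\log\Gamma_m\le N/m+(m^2+1)\log(26N)+\log N,$$
which proves (13). □

**Remark 2** Theorem 2 and Remark 1 give (2). The factor $\sigma^2s$ cannot be improved by any estimator. To see this, take orthonormal columns, normal errors, and $k$ independent coefficients uniform on $[-2\sigma,2\sigma]$. Then $s=k$, and the Bayes risk is a positive constant times $\sigma^2k$.

### 4.3 Oracle property

Because $\hat M$ is small, it can be pruned by $t$-statistics. This step uses the bound $s$. Let $S$ be the support of $\beta$, fix $0<\delta<1$, and put
$$K=\lceil(2C_0+1)s\Gamma_m/\delta\rceil,\qquad b_j^*=\max\{b_j(M):j\notin M,\ |M|<K\}.$$
Define
$$\hat S=\{j\in\hat M:|\hat\beta_j|>\sqrt K\,b_j(\hat M\setminus\{j\})\}.$$

**Theorem 3** (Oracle property) *Under (C.1)–(C.3), for every design,*
$$P\big(\hat S\ne S\ \text{ and }\ |\beta_j|>2\sqrt K\,b_j^*\text{ for all }j\in S\big)\le\delta.$$
*Thus, outside an event of probability $\delta$, least squares on $\hat S$ equals the oracle least squares estimator whenever this minimum signal condition holds.*

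*Proof* By Theorem 2, the bound $E|S|\le s$ and Markov's inequality,
$$|\hat M|+|S|+\sigma^{-2}\|X(\hat\beta-\beta)\|^2\le K\tag{14}$$
with probability at least $1-\delta$. The vector $\hat\beta-\beta$ is supported on $\hat M\cup S$. For $j$ in this set, projecting off the other columns and using (14) gives
$$|\hat\beta_j-\beta_j|\le\sqrt K\,b_j\big((\hat M\cup S)\setminus\{j\}\big)\le\sqrt K\,b_j^*.$$
The signal condition therefore forces $S\subset\hat M$. The first inequality then shows that no null variable exceeds its threshold, and that every variable in $S$ does. □

### 4.4 Gaussian designs

Sparsity of $\hat\beta$ also turns Theorem 2 into an out-of-sample bound, without knowledge of the covariance.

**Theorem 4** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $(\beta,e)$, where $\Sigma$ is any covariance matrix with $0<\Sigma_{jj}\le1$. Assume (C.1), (C.2) and $\|\beta\|_\infty\le B$. Use $H=\max(2,2B\sqrt n/\sigma)$ and define $K$ as above. If $n\ge64KL$, then with probability at least $1-\delta-2\exp(-n/64)$,*
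$$(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)\le4\sigma^2K/n.$$
*If $\Sigma$ is invertible, then on the same event $\hat S=S$ provided that*
$$|\beta_j|>4\sigma\{K(\Sigma^{-1})_{jj}/n\}^{1/2}\quad\text{for all }j\in S.$$

*Proof* The event $\max_j\|X_j\|>2\sqrt n$ has probability at most $p\exp(-n/2)\le\exp(-n/64)$. Outside it (C.3) holds, so (14) has conditional probability at least $1-\delta$ given $X$.

For $d\le n$, the smallest singular value of an $n\times d$ standard normal matrix is below $\sqrt n-\sqrt d-x$ with probability at most $\exp(-x^2/2)$ (Davidson and Szarek 2001, Theorem II.13). Apply this with $x=\sqrt n/4$ to each set of $\min(K,p)$ columns, after whitening on the range of its covariance. Except with probability $p^K\exp(-n/32)\le\exp(-n/64)$,
$$\|X\gamma\|^2\ge\tfrac n4\,\gamma^T\Sigma\gamma\quad\text{for all }K\text{-sparse }\gamma.$$
Together with (14), this proves the first claim.

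If $\gamma_j=1$, then $\gamma^T\Sigma\gamma\ge1/(\Sigma^{-1})_{jj}$. Hence $b_j^*\le2\sigma\{(\Sigma^{-1})_{jj}/n\}^{1/2}$, and the proof of Theorem 3 gives the second claim. □

For fixed $\delta$, and $n$ and $B/\sigma$ at most polynomial in $p$, the required sample size is $sp^{o(1)}$, whatever the condition number of $\Sigma$.

## 5 An example

One might suspect that averaging over the coefficients already makes the ordinary adaptive Lasso work. The following example shows that it does not.

Let $n\ge16$, $d=\lfloor\sqrt n\rfloor$ and $e\sim N(0,I_n)$. Take orthonormal vectors $f_0,f_1,z_1,\dots,z_d$. For $\xi\in\{-1,1\}^d$, put
$$\eta=\frac1{4\sqrt n}\sum_{i=1}^d\xi_iz_i.$$
The columns of the design $X^\xi$ are $\sqrt n$ times the unit vectors
$$f_0,\quad(1-\|\eta\|^2)^{1/2}f_1+\eta,\quad\frac{f_1+f_0}{\sqrt2},\quad\frac{f_1-f_0}{\sqrt2},\quad z_1,\dots,z_d.$$
Let $\beta_1$ and $\beta_2$ be independent and uniform on $[3,4]$ and $[1,2]$, and let the other coefficients be zero. Conditions (C.1)–(C.3) hold with $\sigma=1$, $s=12$ and $H=4\sqrt n$.

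Call an estimator of $X\beta$ *Lasso-screened* if it is a function only of $Y$, the ordinary Lasso path, and the columns selected somewhere on that path. The class includes the Lasso, its thresholded and refitted versions, and the adaptive Lasso with weights $|\hat\beta_j^{\rm Lasso}|^{-\gamma}$, $\gamma>0$, iterated any number of times. Tuning parameters may be chosen from the same information, for example by BIC.

**Theorem 5** *For every Lasso-screened estimator $\hat\mu$, there is a $\xi$ such that*
$$n^{-1}E\|\hat\mu-X^\xi\beta\|^2\ge c\,n^{-1/2}.$$

*Proof* Suppose that a Lasso solution $\hat\gamma$, at any positive penalty, has $\hat\gamma_2>0$. Let $r$ be its residual, rescaled so that its inner products with the displayed unit vectors lie in $[-1,1]$ and equal the coefficient signs on the support. Write $r_i=r^Tf_i$ for $i=0,1$.

Since $|r^T\eta|\le1/4$, we have $r_1\ge3/4$. The third and fourth columns give $|r_0|+r_1\le\sqrt2$, so $|r_0|<3/4$. Hence $\hat\gamma_1=0$ and $\hat\gamma_3,\hat\gamma_4\ge0$. For both the fitted vector and the residual, the $f_1$-coordinate is then at least the absolute $f_0$-coordinate. Thus $|f_0^TY|\le|f_1^TY|$. The same conclusion holds if $\hat\gamma_2<0$, by changing signs.

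On the event $\mathcal E=\{|f_0^TY|>|f_1^TY|\}$, therefore, the second column is never selected. The path coincides with that of the design without this column, so $\hat\mu$ is a function of $Y$ that does not involve $\xi$. The event $\mathcal E$ contains $\{|f_0^Te|+|f_1^Te|<4\}$, which has probability at least $1/2$.

Now draw $\xi$ uniformly. Given $\beta$, the observations
$$z_i^TY=\beta_2\xi_i/4+z_i^Te$$
are independent, and $\xi$ and these observations are independent of the remaining coordinates of $Y$, which determine $\mathcal E$. The Bayes risk for estimating $\beta_2\xi_i/4$ is bounded below by a positive constant, uniformly over $1\le\beta_2\le2$. Summing over $i$ shows that the total risk, averaged over $\xi$, is at least $cd$. Some $\xi$ attains this bound. □

On every one of these designs, the mean prediction error is $O(n^{-2/3}\log^{3/2}n)$ by Theorem 1 and $n^{-1+o(1)}$ by Theorem 2. The Lasso omits a variable whose column is nearly spanned by the selected ones. An unstandardized adaptive weight gives that variable an infinite penalty, whereas its inflated standard error gives it a small one.

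## 6 Discussion

The results support the recommendation of Xu and Ying (2010) to let standard errors determine the differential penalty. With squared loss, sub-Gaussian errors and smoothed coefficients, standardization changes the rate of convergence. Repeating it brings a polynomial-time procedure within a subpolynomial factor of best subset selection on every design. Our weights differ from theirs, which are powers of full-model $t$-statistics, and we make no claim about their particular estimator.

The guarantees are averages over coefficient values and do not hold uniformly by this argument. The hardness results cited in Sect. 1 suggest that some such qualification is necessary. The factor $\Gamma_m$ is large at practical dimensions, and we do not know whether it can be replaced by a power of $\log(pH)$. The signal condition in Theorem 3 contains a factor $\sqrt K$ that we do not claim to be sharp. Finally, Proposition 1 uses the orthogonal projection structure of squared loss. An extension to median regression without moment assumptions remains open.
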